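# Approximating the Feature Budget of Universal Distributed Extraction: Nearly Matching Bounds at $K/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many features each of $K$ edge nodes must transmit so that a center node with side information can serve every task optimally, under the leading-order mean-squared error criterion of Yuan, Tang and Huang. Their nested H-score does so with $r$ features per node, where $r$ is the rank of the conditional-additive component of the dependence kernel. The least sufficient budget $d^*$ can be as small as $r/K$. For finite alphabets and fixed $K$, we give a polynomial-time design with budget at most $\frac{K+3}{4}d^*+K$. We then show that, for every fixed $K\ge5$, no polynomial-time design achieves a factor below $\lfloor K^2/4\rfloor/K$ unless $\mathsf{NP}=\mathsf{ZPP}$. The two factors differ by at most $4/5$. The hard sources have exactly redundant observations and a binary parameter, and one feature per node would suffice for them if the nodes knew the side information.

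## I. Introduction

In a distributed sensing system, edge nodes compress their observations into a few averaged features, from which a center node estimates a function of a latent parameter. Universal features [2], [3] let the center change this function without redesigning the nodes. Yuan, Tang and Huang [1] extended this approach to a center that holds side information. They isolated the useful part $\pi_{\mathsf C}$ of the dependence and showed that its modes are optimal for all tasks once the per-node budget reaches $r=\operatorname{rank}(\pi_{\mathsf C})$.

A natural question is how far this budget can be reduced. In [1], every node contributes to every mode, so the center receives $Kr$ numbers and uses only $r$ sums. The least sufficient budget $d^*$ lies between $r/K$ and $r$, which makes the design of [1] a $K$-approximation.

The closest earlier work on the number of messages is by Luo and Tsitsiklis [4], who treated exact fusion from two sensors. For more sensors, locally optimal iterations are known [5], and exact optimization of linear messages over noisy channels is NP-hard [6]. Other rank minimization problems are hard to approximate within every constant [7], [8]. Those bounds cannot carry over to fixed $K$, where the factor $K$ is always available. We know of no earlier bounds that locate the approximation threshold for $d^*$.

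Several known ingredients enter our proofs. The algorithm is rounded on a low-dimensional face of a matroid polytope, as in [9]. The lower bound encodes set cover by sparse solutions of linear equations, as in [10]. It also uses Margulis's graphs of large girth [11] and a variant of the isotropic scaling of Barthe [12] and Dvir and Hu [13]. The dimension inequality that we enforce is of the type satisfied by subspace designs [14].

In this paper, we determine the best polynomial-time factor to within an additive $4/5$, for finite alphabets and every fixed $K\ge5$, assuming $\mathsf{NP}\ne\mathsf{ZPP}$. We first choose a basis of the modes in which each function involves only some of the nodes. We then construct sources on which any substantially better design would solve set cover. The table gives the resulting budgets, where $m$ is an integer and $b,\eta>0$ are arbitrary constants.

| Sources | Nested H-score [1] | Achievable in polynomial time | Not achievable unless $\mathsf{NP}=\mathsf{ZPP}$ |
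|---|---|---|---|
| All | $Kd^*$ | $\frac{K+3}{4}d^*+K$ | $\left(\frac{\lfloor K^2/4\rfloor}{K}-\eta\right)d^*+b$ |
| $d^*\le r/m$, $\;2\le m\le K-3$ | $r$ | $\left(1-\frac{m-2}{K}\right)r+K$ | $\left(1-\frac mK-\eta\right)r$ |

For large $K$, efficient algorithms can thus improve the approximation factor of [1] fourfold, and asymptotically no further.

## II. System Model and Preliminaries

### A. System Model

A *source* is a distribution $P_{X^K,S,Y}$ on finite alphabets, given as a table of rational numbers. Here $Y$ is the parameter, $S$ is known only to the center, and $X^K=(X^{(1)},\dots,X^{(K)})$ with $K\ge2$. Given $(S,Y)$, the nodes observe $N$ i.i.d. copies of $X^K$. Node $k$ sends the block average of a zero-mean feature $f^{(k)}(X^{(k)})\in\mathbb R^d$. We call $f=(f^{(1)},\dots,f^{(K)})$ a *design* with *budget* $d$.

Let $\mathcal H_k\subseteq L^2(P_{X^K})$ be the space of zero-mean functions of $X^{(k)}$, and let $\mathcal A\triangleq\sum_k\mathcal H_k$. Write $\Pi$ for orthogonal projection and $\operatorname{span}\{f\}$ for the span of all $Kd$ coordinates of $f$. For $P_{S,Y}(s,y)>0$, the conditional-additive component is

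$$
\pi_{\mathsf C}(\cdot,s,y)\triangleq\Pi\!\left(\frac{P_{X^K|s,y}-P_{X^K|s}}{P_{X^K}};\,\mathcal A\right).
$$

For a task $\psi(Y)$, put $\bar\psi_s\triangleq\mathbb E[\psi(Y)\pi_{\mathsf C}(\cdot,s,Y)\mid S=s]$ and

$$
G_\psi(f)\triangleq\sum_sP_S(s)\,\bigl\|\Pi(\bar\psi_s;\operatorname{span}\{f\})\bigr\|^2. \tag{1}
$$

Under weak dependence and a Gaussian model for the block averages, [1] obtains the leading-order mean-squared error $\mathbb E[\operatorname{Var}(\psi(Y)\mid S)]-NG_\psi(f)$. We take (1) as the performance criterion, and all results below are exact statements about it.

### B. Mode Space and Universal Budget

**Definition 1.** A design is *universal* if, for every $\psi$, it maximizes $G_\psi$ among designs of all budgets. The *universal budget* $d^*$ is the least budget of a universal design.

Let $\mathcal W\triangleq\operatorname{span}_{s,y}\{\pi_{\mathsf C}(\cdot,s,y)\}$ be the span of the left modes of $\pi_{\mathsf C}$. Its dimension is $r$, which we assume to be positive.

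**Lemma 1.** *A design is universal if and only if $\mathcal W\subseteq\operatorname{span}\{f\}$. Hence*

$$
d^*=\min\Bigl\{\max_k\dim\mathcal V_k:\ \mathcal V_k\subseteq\mathcal H_k,\ \ \mathcal W\subseteq\textstyle\sum_k\mathcal V_k\Bigr\}, \tag{2}
$$

*and $r/K\le d^*\le r$.*

*Proof.* Some design spans $\mathcal A$, so $f$ maximizes (1) exactly when its span contains every $\bar\psi_s$. These functions lie in $\mathcal W$, and they span it as $\psi$ ranges over indicators. The lower bound on $d^*$ follows by counting dimensions. For the upper bound, split each element of a basis of $\mathcal W$ into $K$ local terms. ∎

*Remark:* If all nodes observe the same variable, then $d^*=\lceil r/K\rceil$, so the factor $K$ in [1] can occur. If $P_{X^K}$ is strictly positive, the sum $\sum_k\mathcal H_k$ is direct, and (2) is solved by taking the $k$th components of $\mathcal W$. The difficulty comes from redundant observations, such as overlapping linear measurements of one state, which allow a mode to be split among the nodes in many ways.

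## III. Partial Aggregation of the Modes

In this section, we first show that the modes can be recombined so that each node is left out of many of them. We then find such a recombination efficiently.

### A. Labeled Bases

For $T\subseteq[K]$, let $\mathcal W_T\triangleq\mathcal W\cap\sum_{k\in T}\mathcal H_k$.

**Definition 2.** A *labeled basis* is a basis $w_1,\dots,w_r$ of $\mathcal W$ with labels $T_i\subseteq[K]$ such that $w_i\in\mathcal W_{T_i}$. The *load* of node $k$ is the number of labels containing $k$.

Splitting each $w_i$ among the nodes of $T_i$ gives a universal design whose budget is the largest load. The center still needs only $r$ sums, which are an invertible linear transform of those in [1]. Over-the-air aggregation therefore remains possible.

**Proposition 1.** *There is a random labeled basis in which every node has expected load at most*

$$
\Lambda\triangleq r-\frac{(r-d^*)^2}{(K-1)d^*}. \tag{3}
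$$

*Proof.* Take optimal spaces $\mathcal V_k$ in (2), and shrink them until their sum is direct, without changing that sum. Put $\mathcal C_T\triangleq\mathcal W\cap\bigoplus_{k\in T}\mathcal V_k\subseteq\mathcal W_T$. For $l\notin T$, let $\mathcal D_l(T)\subseteq\mathcal V_l$ be the space of $l$th components of $\mathcal C_{T\cup\{l\}}$. This space grows with $T$, and

$$
\Delta_l(T)\triangleq\dim\mathcal D_l(T)=\dim\mathcal C_{T\cup\{l\}}-\dim\mathcal C_T\le d^*. \tag{4}
$$

Give the nodes independent uniform times $t_k\in[0,1]$, and set $T(t)\triangleq\{k:t_k<t\}$. For each node $l$, let $t$ run from $0$ to $t_l$, and maintain a basis of $\mathcal D_l(T(t))$ by adding vectors as the space grows. Lift each vector, when it is added, to $\mathcal C_{T(t)\cup\{l\}}$, and give it the label $T(t)\cup\{l\}$.

The lifts made for $l$ have independent $l$th components and vanish at all later nodes. All the lifts are therefore independent. By (4), their number telescopes to $r$, so they form a labeled basis.

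Fix $k$. For $l\ne k$, exactly $\Delta_l(T(\min\{t_k,t_l\}))$ of the labels made for $l$ omit $k$. The minimum has density $2(1-t)$ and is independent of the other times. Hence the expected number of labels omitting $k$ is $\int_0^12(1-t)g(t)\,dt$, where

$$
g(t)\triangleq\sum_{l\ne k}\mathbb E\,\Delta_l\bigl(T(t)\setminus\{k,l\}\bigr)\in[0,(K-1)d^*].
$$

Telescoping (4) over the nodes other than $k$ gives $\int_0^1g=\dim\mathcal C_{[K]\setminus\{k\}}\ge r-d^*$. Consequently,

$$
(r-d^*)^2\le2\int_0^1g(t)\int_t^1g(u)\,du\,dt\le(K-1)d^*\int_0^12(1-t)g(t)\,dt,
$$

which proves (3). ∎

### B. An Efficient Design

Proposition 1 uses the unknown optimal design. The spaces $\mathcal W_T$, however, can be computed from the source, and this is enough.

**Theorem 1.** *A deterministic algorithm, running in time polynomial in $2^K$ and the size of the source, returns a universal design with budget*

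$$
d\le\Lambda+K\le\frac{K+3}{4}\,d^*+K.
$$

*If $d^*\le r/m$ for some $m\ge2$, then also $d\le\bigl(1-\frac{m-2}{K}\bigr)r+K$.*

*Proof.* Compute a rational basis of each $\mathcal W_T$ and label its elements by $T$. The disjoint union of these bases is a linear matroid. Let $\mathcal B$ be its base polytope, on which the $K$ loads are linear functions.

In any labeled basis, a vector with label $T$ can be replaced by a computed vector with label $T$, because one of these lies outside the span of the other $r-1$ vectors. Proposition 1 thus gives a point of $\mathcal B$ with all loads at most $\Lambda$.

Minimize the largest load over $\mathcal B$, and take a vertex $x$ of the optimal set. Write $x$ as a convex combination of bases, and return any base $B$ with positive weight. These steps take polynomial time by the ellipsoid method [15], since the greedy algorithm optimizes linear functions over $\mathcal B$.

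The optimal set is cut from $\mathcal B$ by $K$ inequalities. The smallest face of $\mathcal B$ containing $x$ therefore has dimension at most $K$. Let $B'$ be another base on this face. By symmetric exchange, each $e\in B\setminus B'$ has a partner $e'\in B'\setminus B$ such that $B-e+e'$ and $B'+e-e'$ are both bases. These two have the same midpoint as $B$ and $B'$, so they lie on the face. The directions $\mathbf 1_{e'}-\mathbf 1_e$ are independent, and hence $|B\setminus B'|\le K$.

For each $k$, some base on the face has $k$th load at most $\Lambda$. All loads of $B$ are therefore at most $\Lambda+K$.

With $u=r-d^*$, we have

$$
\Lambda=d^*+u-\frac{u^2}{(K-1)d^*}\le d^*+\frac{K-1}{4}d^*.
$$

Finally, $(r-d^*)^2/d^*\ge r(r/d^*-2)$, which gives the last claim. ∎

## IV. Lower Bound via Dense Subspace Systems

This section first reduces the lower bound to a statement about subspaces. It then constructs a family of codes and uses them to encode set cover.

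### A. From Arrangements to Sources

An *arrangement* consists of rational subspaces $H_1,\dots,H_K$ with sum $\mathbb R^\nu$, together with a rational subspace $W\subseteq\mathbb R^\nu$ of dimension $r\ge1$. Its budget $d^*$ is defined as in (2). A node may apply any nonlinear function to its observation, so realizing an arrangement by a source requires an argument, which is given in Appendix A.

**Lemma 2.** *Fix $K\ge3$ and a rational $\epsilon\in(0,1)$. From an arrangement with $H_k\cap H_l=0$ for all $k\ne l$, one can construct in polynomial time a source with the same $r$ and $d^*$. In this source, $(S,Y)$ is uniform on $[r]\times\{\pm1\}$, and*

$$
P_{X^K|s,y}=P_{X^K}\,(1+y\,\tilde w_s),\qquad \tilde w_s\in\mathcal A,\quad|\tilde w_s|\le\epsilon. \tag{5}
$$

### B. Dense Systems and Random Codes

Fix an integer $m$ with $2\le m\le K-3$ and a rational $\delta\in(0,1/2]$. Put $\theta\triangleq m+2\delta$, so that $\theta\le K-2$.

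**Definition 3.** A *system* is a nonzero finite-dimensional real space $Z$ with subspaces $Z_1,\dots,Z_K$. It is *dense* if every subspace $Z'\subseteq Z$ satisfies

$$
\sum_{k=1}^K\dim\frac{Z_k+Z'}{Z'}\ge\theta\dim\frac{Z}{Z'}. \tag{6}
$$

Every nonzero quotient of a dense system is dense. In the reduction, $Z_k$ will consist of the modes to which node $k$ contributes nothing, and a design with a small budget will yield a dense system.

Fix matrices $\gamma_{ik}\in SL_2(\mathbb Z)$, for $(i,k)\in[m]\times[K]$, that freely generate a free group. For an integer $q\ge2$, let $\Gamma\triangleq SL_2(\mathbb Z/q\mathbb Z)$, $D\triangleq|\Gamma|\in[q,q^4]$ and $n\triangleq mD$. Index $\mathbb R^n$ by $[m]\times\Gamma$, and define $p_k:\mathbb R^n\to\mathbb R^D$ by

$$
(p_kx)(\gamma)\triangleq\sum_{i=1}^mx(i,\gamma\gamma_{ik}),\qquad\gamma\in\Gamma. \tag{7}
$$

A linear map $F:Z\to\mathbb R^n$ is *compatible* with a system if $p_kF(Z_k)=0$ for all $k$. Dense systems have few compatible maps, as shown in Appendix B.

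**Lemma 3.** *There is $c=c(K,m,\delta)\in(0,1)$ such that, for all sufficiently large $q$, the compatible maps of every dense system form a space of dimension at most $n^{1-c}\dim Z$.*

Given integers $1\le\kappa\le M$, draw a matrix $\Phi_0$ with $\lfloor\delta D\rfloor$ rows and matrices $\Phi_1,\dots,\Phi_M$ with $\lfloor\delta D/\kappa\rfloor$ rows, all with $n$ columns. Define the codes

$$
C_0\triangleq\ker\Phi_0,\qquad C_j\triangleq C_0\cap\ker\Phi_j\quad(j\in[M]).
$$

Any $\kappa$ of the codes $C_1,\dots,C_M$ intersect in dimension at least $n-2\delta D$. In contrast, no dense system of dimension at most $n$ maps nontrivially into many of them. The proof is in Appendix C.

**Lemma 4.** *Let $L\triangleq\lceil17K^4/\delta^2\rceil$. Suppose that Lemma 3 applies and $n^c\ge16K^3\kappa/\delta^2$. Draw the entries of the matrices independently and uniformly from $\{1,\dots,2^b\}$, for a suitable polynomial $b=b(n,M)$. With probability at least $1/2$, the following hold simultaneously for all dense systems with $\dim Z\le n$:*

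*(a) Every nonzero compatible map into $C_0$ has rank greater than $\rho\triangleq\delta n/(4K^2)>1$.*

*(b) Fewer than $L\kappa$ indices $j\in[M]$ admit a nonzero compatible map into $C_j$.*

### C. Hardness of the Universal Budget

We use the following result of [16], in the form used in [10]. For every constant $L>1$, given subsets $E_1,\dots,E_M$ of a finite ground set and an integer $1\le\kappa\le M$, it is NP-hard to distinguish these two cases:

- *Yes:* some $\kappa$ of the sets partition the ground set.
- *No:* every cover uses at least $L\kappa$ sets.

**Theorem 2.** *Fix integers $K,m$ with $2\le m\le K-3$, and fix $0<\eta<1-\frac mK-\frac1m$. Unless $\mathsf{NP}=\mathsf{ZPP}$, no polynomial-time algorithm distinguishes sources with*

$$
d^*\le\frac rm\qquad\text{from sources with}\qquad d^*>\Bigl(1-\frac mK-\eta\Bigr)r.
$$

*This holds even for sources of the form (5), with any fixed $\epsilon$ and with $r$ larger than any fixed constant.*

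*Proof.* Choose a positive rational $\delta\le\eta/(3K^2)$, and take a set cover instance with the constant $L$ of Lemma 4. Choose $q$, polynomial in $M$, so that the lemma applies. Draw the codes $C_j$.

*Construction.* First check, by linear algebra, that

$$
\text{no nonzero }x\in C_0\text{ has }p_kx=0\text{ for }K-2\text{ values of }k. \tag{8}
$$

If the check fails, answer *yes*. Lemma 4(a) implies (8): a violating vector would give a compatible map of rank one from a one-dimensional system, which is dense because $K-2\ge\theta$.

Define

$$
R\triangleq\Bigl\{(x_0,\dots,x_M)\in C_0\times\dots\times C_M:\ \sum_{j:\,e\in E_j}x_j=x_0\ \text{ for every ground element }e\Bigr\},
$$

and let $R_0\subseteq R$ be the subspace where $x_0=0$. Put $\bar p_kx\triangleq(p_kx_0,\dots,p_kx_M)$ and $\bar p\triangleq(\bar p_1,\dots,\bar p_K)$. In the quotient space

$$
\bigl(\mathbb R^{(M+1)D}\bigr)^K\big/\,\bar p(R_0),
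$$

let $H_k$ be the image of the $k$th factor, and let $W$ be the image of $\bar p(R)$.

By (8), $\bar p$ is injective on $R$, each $H_k$ is isomorphic to its factor, and $H_k\cap H_l=0$ for $k\ne l$. Moreover, $r=\dim(R/R_0)\le n$. If $r<n-2\delta D$, answer *no*.

*Yes instances.* Let $J$ index a partition with $|J|=\kappa$. For $v\in\bigcap_{j\in J}C_j$, set $x_j=v$ for $j\in J\cup\{0\}$ and $x_j=0$ otherwise. These vectors lie in $R$ and represent a subspace of $W$ of dimension at least $n-2\delta D$. In particular, we have not answered *no*.

For these vectors, $\bar p_kx$ is a linear function of $p_kv\in\mathbb R^D$. Thus $D$ dimensions per node cover this subspace. Each remaining dimension of $W$ costs at most one more per node, so

$$
d^*\le(1+2\delta)D,\qquad r\ge(m-2\delta)D. \tag{9}
$$

*No instances.* Assume the conclusions of Lemma 4, and that we have not already answered *no*. We claim that

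$$
d^*>(1-\theta/K)\,r. \tag{10}
$$

Otherwise, $W\subseteq\sum_kV_k$ for some $V_k\subseteq H_k$ with $\sum_k\dim V_k\le(K-\theta)r$. Identify each $V_k$ with a subspace of the $k$th factor, and lift a basis of $W$ to $V_1\times\dots\times V_K$. The lifts lie in $\bar p(R)$, which is the full preimage of $W$. We obtain an $r$-dimensional space $Q\subseteq R$ with $Q\cap R_0=0$ and $\bar p_k(Q)\subseteq V_k$.

For subspaces $Z\subseteq Q$, put

$$
\mu(Z)\triangleq\sum_k\dim(Z\cap\ker\bar p_k)-\theta\dim Z.
$$

Then $\mu(Q)\ge0$. Choose a nonzero $Z$ of least dimension with $\mu(Z)\ge0$, and set $Z_k\triangleq Z\cap\ker\bar p_k$. Every subspace $Z'\subseteq Z$ has $\mu(Z')\le\mu(Z)$, which is exactly (6). This system is therefore dense.

The coordinate maps $F_j:x\mapsto x_j$ on $Z$ are compatible and take values in $C_j$. By Lemma 4(b), fewer than $L\kappa$ of $F_1,\dots,F_M$ are nonzero. However, $F_0\ne0$ because $Z\cap R_0=0$, and $\sum_{j:e\in E_j}F_j=F_0$ for every $e$. The sets with $F_j\ne0$ thus form a cover. This contradiction proves (10).

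*Padding.* Add to each $H_k$ a new private direct summand of dimension $a\triangleq\lceil K\delta D\rceil\le2K\delta D$, and add all these summands to $W$. The new rank is $r'=r+Ka$. The new budget $d'$ lies between $d^*$ and $d^*+a$, the lower bound following by projection onto the old space.

In the yes case, (9) gives

$$
r'-md'\ge(K-m)a-2\delta(m+1)D\ge0.
$$

In the no case, $r\ge D$ gives $r/r'\ge1-2K^2\delta$. Then (10) yields

$$
d'/r'>1-m/K-3K^2\delta\ge1-m/K-\eta.
$$

Also, $r'\ge q$ exceeds any prescribed constant once $q$ is large.

Convert the padded arrangement into a source by Lemma 2, and run the supposed distinguisher. Yes instances are always accepted, and no instances are rejected with probability at least $1/2$. Hence $\mathsf{NP}\subseteq\mathsf{coRP}$, which implies $\mathsf{NP}=\mathsf{ZPP}$. ∎

By Lemma 1, universality of a rational design can be checked in polynomial time. Theorem 2 therefore also rules out finding a universal design with budget $(1-m/K-\eta)r$ under the promise $d^*\le r/m$. For example, with $K=10^4$ it is hard to reach $98\%$ of the budget of [1], even when $1\%$ is known to suffice. Taking $m=\lfloor K/2\rfloor$ gives the approximation bound.

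**Corollary 1.** *Fix $K\ge5$, $\alpha<\lfloor K^2/4\rfloor/K$ and $b\ge0$. Unless $\mathsf{NP}=\mathsf{ZPP}$, no polynomial-time algorithm returns, for every finite source, a universal design with budget at most $\alpha d^*+b$.*

In (5), the whole dependence kernel equals $\pi_{\mathsf C}$, and $\psi(Y)=Y$ is the only task up to an affine change. Nodes that knew $S=s$ could each send their single term of $\tilde w_s$. The hardness of these sources thus comes from the side information being available only at the center.

## V. Conclusion

We studied the least per-node budget for exact universality under the leading-order criterion of [1]. For finite alphabets and fixed $K$, partial aggregation lowers the approximation factor from $K$ to $(K+3)/4$, up to an additive $K$ in the budget. For $K\ge5$, no polynomial-time algorithm goes below $\lfloor K^2/4\rfloor/K$ unless $\mathsf{NP}=\mathsf{ZPP}$. The gap between these two factors and the complexity for $K\le4$ are not settled here. The lower bound also does not address designs that are allowed a positive loss in (1).

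## Appendix A: Proof of Lemma 2

Let $A_k$ be an integer matrix with row space $H_k$. We take $X^{(k)}=A_k\xi$, where $\xi$ is uniform on a finite set $\Omega\subseteq\mathbb Q^\nu$ constructed below. Note that $X^K$ determines $\xi$.

*The set $\Omega$.* Take an integer basis of each $\ker A_k$. By binary expansion, each basis vector is obtained from the signed unit vectors $\pm e_i$ by polynomially many additions $v+v'$. Let $\mathcal P$ consist of all pairs $(v,v')$ used, together with the pairs $(e_i,-e_i)$.

For $k\ne l$, the condition $H_k\cap H_l=0$ gives $\ker A_k+\ker A_l=\mathbb R^\nu$. For each vector $v$, we can therefore compute $v^{kl}\in\ker A_l$ with $A_kv^{kl}=A_kv$. Let $\Omega$ consist of all points

$$
av+bv'+\sum_{l\in J}v_l^{kl}, \tag{11}
$$

where $(v,v')\in\mathcal P$, $a,b\in\{0,\dots,K\}$, $k\in[K]$, $J\subseteq[K]\setminus\{k\}$ and $v_l\in\{v,v'\}$. For fixed $K$, this set has polynomial size.

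*The source.* For $w\in\mathbb R^\nu$, let $\tilde w$ be the function $\langle w,\xi\rangle$ minus its mean on $\Omega$. The map $w\mapsto\tilde w$ is injective, since $\Omega$ contains $0$ and every $e_i$. It sends $H_k$ into $\mathcal H_k$.

Scale a rational basis $w_1,\dots,w_r$ of $W$ so that $|\tilde w_s|\le\epsilon$, and define the source by (5). Then $\pi_{\mathsf C}(\cdot,s,y)=y\tilde w_s$. The source has rank $r$, and its budget is at most that of the arrangement.

*Nonlinear features do not help.* Choose $c_0,\dots,c_K$ such that $\sum_ic_iQ(i)=Q'(0)$ for every polynomial $Q$ of degree at most $K$. For a function $\phi$ on $\Omega$, put

$$
\partial_v\phi\triangleq\sum_{i=0}^Kc_i\,\phi(iv),\qquad\nabla\phi\triangleq(\partial_{e_1}\phi,\dots,\partial_{e_\nu}\phi).
$$

We claim that, if $\phi_k\in\mathcal H_k$ and $\sum_k\phi_k$ is affine on $\Omega$, then $\nabla\phi_k\in H_k$ for every $k$.

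Fix all the data in (11) except $J$, and sum over $J$ with signs $(-1)^{|J|}$. This annihilates each $\phi_l$ with $l\ne k$, because $v_l^{kl}\in\ker A_l$. It annihilates affine functions because $K-1\ge2$. Hence it annihilates $\phi_k$.

Since $\phi_k$ depends only on $A_k\xi$, all differences of order $K-1$ of the function $(a,b)\mapsto\phi_k(av+bv')$ vanish within the grid $\{0,\dots,K\}^2$. By Newton's interpolation formula, this function is a polynomial of total degree at most $K-2$ on the grid. Therefore

$$
\partial_{v+v'}\phi_k=\partial_v\phi_k+\partial_{v'}\phi_k\qquad\text{for all }(v,v')\in\mathcal P.
$$

Induction along the additions gives $\partial_v\phi_k=\langle\nabla\phi_k,v\rangle$ for each chosen basis vector $v$ of $\ker A_k$. The left side is zero, because $\phi_k$ is constant along $v$. This proves the claim.

Now let the spaces $\mathcal V_k$ be feasible in (2), and write $\tilde w_s=\sum_k\phi_{s,k}$ with $\phi_{s,k}\in\mathcal V_k$. The space $V_k\triangleq\operatorname{span}_s\{\nabla\phi_{s,k}\}$ lies in $H_k$ and has dimension at most $\dim\mathcal V_k$. Since $\sum_k\nabla\phi_{s,k}=w_s$, these spaces are feasible for the arrangement. ∎

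## Appendix B: Proof of Lemma 3

Let $z\triangleq\dim Z$ and $\theta'\triangleq m+\delta$.

*Step 1: Scaling.* We construct an inner product on $Z$ for which the orthogonal projections $P_k$ onto $Z_k$ satisfy

$$
\textstyle\sum_kP_k\succeq\theta'I. \tag{12}
$$

Identify $Z$ with $\mathbb R^z$, and let the rows of $B_k$ be a basis of $Z_k$. Taking $Z'=U^\perp$ in (6) gives $\sum_k\dim B_kU\ge\theta\dim U$ for every subspace $U$. For positive definite $A$, define

$$
\Psi(A)\triangleq\sum_k\log\det(B_kAB_k^{\mathsf T})-\theta'\log\det A+\operatorname{tr}A^{-1}.
$$

Call a tuple of sets $I_k\subseteq[z]$ *admissible* if $|I_k|=\dim Z_k$ and $\sum_k|I_k\cap[j]|\ge\theta j$ for every $j\le z$. Given an orthonormal basis $u_1,\dots,u_z$, select $I_k$ greedily so that the vectors $B_ku_i$, $i\in I_k$, form a basis of the range of $B_k$. By density, this tuple is admissible. Hence

$$
\max_{\text{admissible }(I_k)}\ \prod_k\det\bigl[B_ku_i\bigr]_{i\in I_k}^2
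$$

is a positive continuous function of the orthonormal basis. By compactness, it is at least some $c_0>0$.

Apply this to an eigenbasis of $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_z$. For the maximizing tuple, let $a_i\triangleq|\{k:i\in I_k\}|$. The Cauchy–Binet formula gives

$$
\sum_k\log\det(B_kAB_k^{\mathsf T})\ge\log c_0+\sum_ia_i\log\lambda_i.
$$

All partial sums of $a_i-\theta$ are nonnegative, and their total is the constant $\sigma\triangleq\sum_k\dim Z_k-\theta z\ge0$. Summation by parts yields

$$
\Psi(A)\ge\log c_0+\sigma\log\lambda_z+\sum_i\bigl(\delta\log\lambda_i+\lambda_i^{-1}\bigr).
$$

The right side tends to infinity if any eigenvalue tends to $0$ or $\infty$. So $\Psi$ has a minimizer, at which

$$
\sum_kA^{1/2}B_k^{\mathsf T}(B_kAB_k^{\mathsf T})^{-1}B_kA^{1/2}=\theta'I+A^{-1}.
$$

The $k$th term on the left is the orthogonal projection onto $A^{1/2}Z_k$. Thus (12) holds for the inner product defined by $A$.

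*Step 2: Girth.* Form the bipartite graph that joins each of the $KD$ sums in (7) to its $m$ coordinates. Each coordinate lies in exactly one sum for each $k$.

A cycle of length $\ell$ gives a reduced word of length $\ell$ in the $\gamma_{ik}^{\pm1}$ that equals the identity modulo $q$. By freeness, the word is not the identity over $\mathbb Z$, so it has an entry of absolute value at least $q-1$. Entries grow at most exponentially in $\ell$, so the girth is $\Omega(\log n)$. All balls of radius $2\ell_0$ are therefore trees, for some $\ell_0=\Omega(\log n)$.

*Step 3: Growth along the tree.* Using the inner product of Step 1, represent the $n$ coordinates of a compatible map $F$ by vectors $F_v\in Z$. Compatibility says that $P_k\sum_{v\in B}F_v=0$ whenever $B$ is the set of coordinates of a sum in $p_k$. For $v\in B$, the Cauchy–Schwarz inequality gives

$$
\|P_kF_v\|^2\le(m-1)\sum_{u\in B\setminus\{v\}}\|F_u\|^2. \tag{13}
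$$

Root the graph at a coordinate $v_0$, and let $\mathcal E_j$ be the total of $\|F_v\|^2$ over coordinates at distance $2j$. For $j<\ell_0$, add (13) over these coordinates and their child sums. At most one $k$ is omitted at each coordinate, so (12) gives

$$
(\theta'-1)\,\mathcal E_j\le(m-1)\,\mathcal E_{j+1}.
$$

It follows that

$$
\|F_{v_0}\|^2\le\Bigl(1+\frac{\delta}{m-1}\Bigr)^{-\ell_0}\sum_v\|F_v\|^2\le n^{-c}\sum_v\|F_v\|^2,
$$

where $c>0$ and the required size of $q$ do not depend on the system.

Give the space of compatible maps the squared norm $\sum_v\|F_v\|^2$. Each evaluation $F\mapsto F_v$ has rank at most $z$, so its squared Hilbert–Schmidt norm is at most $zn^{-c}$. These $n$ squared norms add up to the dimension of the space, which is therefore at most $zn^{1-c}$. ∎

## Appendix C: Proof of Lemma 4

Let $\tau$ be the total number of random entries. We show that every bad tuple $(\Phi_0,\dots,\Phi_M)$ is a rational function of fewer than $\tau$ real parameters. Three counts are used.

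1. A system on $\mathbb R^z$ is specified by at most $Kz^2$ parameters, namely bases of its subspaces.
2. Compatibility is a linear system in $F$ whose coefficients are linear in those parameters. Fix a maximal nonsingular minor. By Cramer's rule and Lemma 3, a compatible map of a dense system is then a rational function of those parameters and at most $n^{1-c}z$ more.
3. Suppose $F$ has rank $u$, and fix a nonsingular $u\times u$ minor. A row vector $\varphi$ with $\varphi F=0$ is a rational function of $F$ and of $n-u$ of its own entries. This saves $u$ parameters per row.

By the assumption on $n$, the matrix $\Phi_0$ has at least $\delta n/(2K)$ rows, and each other matrix has at least $\delta n/(2K\kappa)$ rows. In the counts below, the entries of matrices that are not involved remain free parameters.

*Failure of (a).* Let a compatible map into $C_0$ have rank $u$ with $1\le u\le\rho$. Passing to the quotient by its kernel, we may assume that $z=u$. The net number of parameters saved is at least

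$$
u\Bigl(\frac{\delta n}{2K}-Ku-n^{1-c}\Bigr)\ge u\Bigl(\frac{\delta n}{4K}-n^{1-c}\Bigr)>0.
$$

*Failure of (b) when (a) holds.* A single dense system then has compatible maps into $L\kappa$ of the codes $C_j$, each of rank greater than $\rho$. The system needs to be specified only once, so the net saving is at least

$$
L\kappa\Bigl(\frac{\delta n\rho}{2K\kappa}-n^{2-c}\Bigr)-Kn^2\ge\Bigl(\frac{L\delta^2}{16K^3}-K\Bigr)n^2>0.
$$

*Probability of failure.* There are $2^{\operatorname{poly}(n,M)}$ choices of dimensions, index sets and minors. Each choice gives a rational map from at most $\tau-1$ variables to $\mathbb R^\tau$. Its numerators and a common denominator have degree at most some $\Delta=\operatorname{poly}(n,M)$.

Put $h\triangleq(\tau\Delta)^{\tau-1}+1$. The polynomials on $\mathbb R^\tau$ of degree less than $h$ in each variable form a space of dimension $h^\tau$. Substitute the rational map and multiply by the $\tau(h-1)$th power of its denominator. This sends the space linearly into one of dimension at most $(\tau h\Delta)^{\tau-1}<h^\tau$. Hence a nonzero polynomial of degree at most $\tau h$ vanishes on the image of the map.

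The product of these polynomials over all choices is nonzero, has degree at most $2^{\operatorname{poly}(n,M)}$, and vanishes on every bad tuple. Choose $2^b$ to be at least twice this degree bound. The Schwartz–Zippel lemma then bounds the failure probability by $1/2$. ∎
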